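\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[comma]{natbib}

\newcommand{\BF}{{\rm BF}}
\newcommand{\FDR}{{\rm FDR}}
\newcommand{\FDP}{{\rm FDP}}
\newcommand{\E}{{\rm E}}
\newcommand{\Pb}{\overline{\Phi}}
\newcommand{\G}{\mathcal{G}}

\newtheorem{prop}{PROPOSITION}
\newtheorem{lemma}{LEMMA}
\newtheorem{corollary}{COROLLARY}
\numberwithin{equation}{section}

\begin{document}
\title{\large \bf Sharp Sparsity Limits for Bayesian FDR Control under Arbitrary Priors, with Applications to Normal and Cauchy Bayes Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EBF procedure of Wen, designed for genomic association studies, estimates the proportion of true nulls by discarding the largest Bayes factors until the rest average below one. It then applies the usual Bayesian false discovery rate (FDR) rule. We ask how many signals this procedure can tolerate when nothing is assumed about the sample size, the effect sizes or the fit of the prior. For $m$ independent normal test statistics with a common symmetric prior, the answer is $m^{1/2}(\log m)^{1/4}$. Below this order the FDR is asymptotically at most the nominal level, uniformly over all such priors and all effect sizes. Above it the worst-case FDR tends to one. For a fixed prior with a regular tail we find the exact critical exponent of $m$, which is never smaller than $(23/27)^2$. This robustness is lost if the EBF estimate is replaced by the maximum likelihood estimate, by a quantile estimate, or even by the true null proportion.
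\end{abstract}

\section{Introduction}

In genomic studies with many simultaneous tests, the false discovery rate \citep{Benjamini1995} is often controlled by a Bayesian argument. Each test is summarized by a Bayes factor, and an estimate of the null proportion $\pi_0$ turns the Bayes factors into posterior null probabilities. Hypotheses are rejected for as long as the average of these probabilities stays below the target level $\alpha$ \citep{Newton2004,Sun2007}. The prior on effect sizes is usually chosen for convenience, so it matters whether the error rate survives a poor choice.

\cite{Wen2013} addressed this concern in the mapping of expression quantitative trait loci (eQTLs). His EBF procedure estimates $\pi_0$ by the largest fraction of the Bayes factors whose mean is below one. His QBF procedure uses null quantiles, as in \cite{Storey2004}. He justified both by arguing that they overestimate $\pi_0$ and by letting the sample size of every test tend to infinity, and he suggested that the second requirement should be unnecessary. In that limit nulls and signals are perfectly separated. The argument therefore says nothing about weak signals, which are where a wrong prior does harm.

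Later guarantees for the Bayesian rule restrict the prior. \cite{Wen2018} obtains agreement with frequentist procedures when the model fits the data. In the sparse normal means model, with $\pi_0$ estimated by maximum likelihood as in \cite{Johnstone2004}, \cite{Castillo2020} prove uniform FDR bounds for two related thresholding rules. They require priors with tails at least as heavy as the Laplace distribution. For the averaging rule itself, \cite{Abraham2022} show that the FDR tends to $\alpha$ for a quasi-Cauchy prior and strong signals, and they leave weaker signals open. Bayes factors can also be treated as e-values, which gives FDR control for every prior \citep{Wang2022,Xu2025}, but those methods replace the Bayesian rule by a different one.

This paper asks how many signals the unmodified EBF procedure can tolerate if both the prior and the true effects are chosen against it. In the normal means model the answer is of order $m^{1/2}(\log m)^{1/4}$. To our knowledge, this is the first uniform frequentist guarantee for the Bayesian rule at its nominal level that needs no condition on the tails, scale or smoothness of the prior and none on signal strength. The reason for it is not that $\pi_0$ is overestimated, since we show that the true $\pi_0$ gives no such guarantee.

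Section 2 fixes the model. Section 3 states the main results and explains the mechanism behind them. Sections 4 and 5 apply them to normal and Cauchy priors, and Section 6 discusses their scope. The proofs are in the appendices.

\section{Notation and Setup}

We observe independent $z$-scores
\begin{equation}
  Y_i \sim {\rm N}(\theta_i,1), \qquad i=1,\dots,m,
\end{equation}
and test the null hypotheses $\theta_i=0$. An index with $\theta_i\ne0$ is called a signal, and $\|\theta\|_0$ is the number of signals. Put $X_i=|Y_i|$. We write $\E_0$ for expectation over a generic $X=|Y|$ with $Y\sim{\rm N}(0,1)$. The standard normal density and upper tail are $\phi$ and $\Pb$, and $p(x)=2\Pb(x)$.

The analyst chooses a prior $G$ from the class $\G$ of all symmetric distributions on $\mathbb{R}$ other than the point mass at zero. It need not have any relation to $\theta$. The Bayes factors are $\BF_i=B(X_i)$, where
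\begin{equation}\label{bf}
  B(x)=\int\frac{\phi(x-\tau)}{\phi(x)}\,G(d\tau)=\int\cosh(\tau x)\,e^{-\tau^2/2}\,G(d\tau).
\end{equation}
The function $W=B-1$ is strictly increasing and unbounded on $[0,\infty)$, and $\E_0W=0$. Changing the common sample size of the tests rescales $G$ and $\theta$, so a statement that is uniform in $(G,\theta)$ covers all sample sizes.

Given an estimate $\hat w\in[0,1]$ of $1-\pi_0$, the estimated null probabilities are
\begin{equation}\label{ell}
  \ell_i=\frac{1-\hat w}{1-\hat w+\hat w\,\BF_i}.
\end{equation}
Fix $\alpha\in(0,1)$. The Bayesian rule rejects the hypotheses with the $R$ largest Bayes factors, where $R$ is the largest number for which their $\ell_i$ have average at most $\alpha$, and $R=0$ if there is none. The false discovery proportion $\FDP$ is the number of rejected nulls divided by $R\vee1$, and $\FDR=\E(\FDP)$.

The EBF procedure is this rule with the following estimate. Sort the Bayes factors in increasing order and set
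\begin{equation}\label{ebf}
  d_0=\max\Big\{d:\ \frac1d\sum_{i=1}^d\BF_{(i)}<1\Big\},\qquad K=m-d_0,\qquad \hat w=\frac Km,
\end{equation}
with $d_0=0$ if the set is empty. We say that the $K$ largest Bayes factors are trimmed. Unless stated otherwise, $\FDP$ and $\FDR$ refer to this procedure, and limits are taken as $m\to\infty$.

The signals enter our analysis through
\begin{equation}\label{QS}
  Q(x)=\frac1m\sum_{i:\,\theta_i\ne0}\cosh(\theta_ix)\,e^{-\theta_i^2/2},\qquad
  S(x)=\sum_{i:\,\theta_i\ne0}\Pr(X_i>x).
\end{equation}
For $f\ge0$ we have $\sum_{\theta_i\neq0}\E f(X_i)=m\,\E_0(fQ)$. In particular, the ratio $S(x)/\{mp(x)\}=\E_0(Q\mid X>x)$ is nondecreasing and is at least $Q(x)$.

\section{Robustness of the EBF Procedure}

\subsection{General Approach}

The Bayesian rule is safe if its $\ell_i$ are close to one wherever nulls are common. To mark the end of that region, fix $\delta\in(0,1)$ and define $v$ by
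\begin{equation}\label{vdef}
  m\,p(v)=\delta\max\{1,S(v)\}.
\end{equation}
The solution exists and is unique, because $\max\{1,S\}/(mp)$ increases continuously from at most one to infinity. Beyond $v$, nulls are either absent or outnumbered by signals. Below $v$ we need $\hat w$ and $\hat w B(v)$ to be small.

The EBF estimate is determined by the sign of
\begin{equation}
  T(u)=\sum_{i=1}^m W(X_i)\,I(X_i\le u).
\end{equation}
Let $N(u)$ be the number of $X_i$ above $u$. The means in (\ref{ebf}) increase with $d$, so
\begin{equation}\label{sign}
  T(u)<0\ \Rightarrow\ K\le N(u),\qquad\quad T(u)>0\ \Rightarrow\ K\ge N(u).
\end{equation}
Each null contributes $-D$ to the mean of $T(u)$, where
\begin{equation}
  D=D(u)=\E_0(W;\,X>u)
\end{equation}
is positive for $u>0$. The question is whether signals or sampling noise can make up a deficit of order $mD$. Locating an estimate through the sign of a sum at a nonrandom point is the strategy that \cite{Johnstone2004} and \cite{Castillo2020} apply to the likelihood score.

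The next two lemmas give criteria for success and for failure. In both, $G$ and $\theta$ may depend on $m$, and $\|\theta\|_0\le m/2$.

\begin{lemma}\label{safe}
Suppose that for every fixed $\delta\in(0,1)$ and $\eta\in(0,1/4)$ there are numbers $u=u_m\le v$, defined for large $m$, such that
\begin{enumerate}
  \item[(a)] $p(u)\max\{1,B(v)\}\le\eta$;
  \item[(b)] $\E_0(W_+Q;\,X\le u)=o(D)$;
  \item[(c)] $\E_0(W_+^2;\,X\le u)=o(mD^2)$.
\end{enumerate}
Then $\E(\FDP-\alpha)_+\to0$.
\end{lemma}

\begin{lemma}\label{fail}
Suppose that $\theta\ne0$ has all its nonzero entries equal, and that $z=z_m$ satisfies $mp(z)\to\infty$ and $S(z)=o(mp(z))$. For any estimate $\hat w$ with $\hat wB(z)\to\infty$ in probability, the Bayesian rule has $\FDR\to1$. The EBF estimate has this property if some $u=u_m\le z$ satisfies $p(u)B(z)\to\infty$ and $\Pr(T(u)>0)\to1$.
\end{lemma}

The proofs are in Appendices \ref{app.safe} and \ref{app.fail}.

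\subsection{Sparsity Limits}

\subsubsection{Arbitrary Priors}

Our main result identifies the number of signals up to which the choice of prior cannot invalidate the procedure.

\begin{prop}\label{main}
Let $M=m^{1/2}(\log m)^{1/4}$, and let $s=s_m\le m$ be positive integers.
\begin{enumerate}
  \item If $s/M\to0$, then
  \[ \sup_{G\in\G}\ \sup_{\|\theta\|_0\le s}\E(\FDP-\alpha)_+\to0. \]
  If also $s\to\infty$, then $\sup_{G\in\G}\sup_{\|\theta\|_0\le s}\FDR\to\alpha$.
  \item If $s/M\to\infty$, then $\sup_{G\in\G}\sup_{\|\theta\|_0\le s}\FDR\to1$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app.main}, and the idea is as follows. A null near $v$ looks convincing only if $K$ is of order $m/B(v)$ or more. If trimming stops at $u$, the deficit $mD$ is then at least of order $mW(u)/B(v)$. On the other hand, a prior that makes $B(v)$ large has placed part of the null mean of $B$ far in the tail. In the critical case this makes the deficit at least of order $B(v)\sqrt{\log m}$. The unknown $B(v)$ cancels in the geometric mean of the two bounds, which is $M\sqrt{W(u)}$.

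By log-convexity of $B$, a signal observed below $u/2$ repays at most $\sqrt{W(u)}$, so $o(M)$ such signals cannot cover the deficit. The remaining work is to show that signals observed between $u/2$ and $u$ cannot cover it either. If they could, signals would already outnumber nulls at $v$ by more than (\ref{vdef}) allows.

Part 1 also controls the true Bayesian FDR. Suppose that $\theta$ is random, with any law for which $\Pr(\|\theta\|_0\le s)\to1$, and let $\overline{\FDR}=\E(\FDP\mid Y_1,\dots,Y_m)$ under that law. Jensen's inequality gives $\E(\overline{\FDR}-\alpha)_+\to0$, uniformly in the working prior $G$.

\subsubsection{Fixed Priors}

The least favorable priors in Proposition \ref{main} change with $m$, and the priors in common use do better. We say that $G$ has {\em index} $\rho$ if
\begin{equation}
  \rho=\lim_{x\to\infty}\frac{2\log B(x)}{x^2}
\end{equation}
exists, in which case $0\le\rho\le1$. Priors with bounded support have index $0$, the prior ${\rm N}(0,g)$ has index $g/(1+g)$, and Laplace and Cauchy priors have index $1$.

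\begin{prop}\label{fixed}
Fix $G\in\G$ with index $\rho$. Put $q=\sqrt{1-\rho}$ and
\[ \sigma^*=(1-q^2+q^3)^2. \]
\begin{enumerate}
  \item If $0<\sigma<\sigma^*$, then $\sup_{\|\theta\|_0\le m^\sigma}\E(\FDP-\alpha)_+\to0$ and $\sup_{\|\theta\|_0\le m^\sigma}\FDR\to\alpha$.
  \item If $\sigma^*<\sigma\le1$, then $\sup_{\|\theta\|_0\le m^\sigma}\FDR\to1$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app.fixed}. The critical exponent equals one at both $\rho=0$ and $\rho=1$. Very light and very heavy tails are therefore safe at every polynomial sparsity, and it is tails of Gaussian type that can be exploited.

\subsubsection{Comparison with Other Estimators}

It is natural to ask whether any reasonable estimate of $\pi_0$ would do as well. We consider three alternatives to (\ref{ebf}).

\begin{prop}\label{others}
Fix $G\in\G$ with index $\rho$.
\begin{enumerate}
  \item Use the true proportion $\hat w=\|\theta\|_0/m$. If $1-\rho<\sigma<1$, then $\sup_{\|\theta\|_0\le m^\sigma}\FDR\to1$.
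  \item Use the QBF estimate at the median, $\hat w=(1-2J/m)_+$, where $J$ counts the Bayes factors below their null median. If $\rho>1/2$, then $\FDR\to1/2$ at $\theta=0$.
  \item Use the maximizer $\hat w$ of the likelihood $\prod_i(1-w+w\,\BF_i)$ over $[0,1]$. If $1/2\le\rho<1$ and $\rho^2<\sigma<1$, then $\sup_{\|\theta\|_0\le m^\sigma}\FDR\to1$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app.others}. For $\alpha<1/2$, none of the three satisfies the first part of Proposition \ref{main}. The true proportion fails because it counts signals that are too weak to appear in the tail, and so lends credibility to the largest nulls. The QBF estimate fails because its noise, of order $m^{-1/2}$, has the same effect. The greater conservativeness of EBF, which \cite{Wen2013} observed in simulations, thus comes with a guarantee that QBF lacks.

\section{Application: Normal Priors}

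Single-variant Bayes factors in genetics commonly use a centered normal prior or a finite mixture of such priors \citep{Servin2007,Wakefield2009}. For $G={\rm N}(0,g)$,
\begin{equation}
  B(x)=(1+g)^{-1/2}\exp\Big\{\frac{g\,x^2}{2(1+g)}\Big\},
\end{equation}
so $q=(1+g)^{-1/2}$. For a finite mixture, $g$ is replaced by the largest component variance. The function $q^2-q^3$ has its maximum $4/27$ at $q=2/3$, and Proposition \ref{fixed} gives the following.

\begin{corollary}\label{normal}
Let $0<\sigma<(23/27)^2\approx0.726$. For every fixed prior in $\G$ that has an index, the worst-case FDR of the EBF procedure over $\|\theta\|_0\le m^\sigma$ tends to $\alpha$. The prior ${\rm N}(0,5/4)$ shows that the constant cannot be increased.
\end{corollary}

Table \ref{tab} evaluates the exponents for several prior variances.

\begin{table}[ht]
\begin{center}
\begin{tabular}{c c c c}
\hline
$g$ & EBF & Maximum likelihood & True $\pi_0$\\
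\hline\hline
$5/4$ & 0.726 & 0.309 & 0.444\\
$3$   & 0.766 & 0.563 & 0.250\\
$8$   & 0.857 & 0.790 & 0.111\\
$24$  & 0.937 & 0.922 & 0.040\\
\hline
\end{tabular}
\caption{\label{tab}Rounded exponents $\sigma$ above which the worst-case FDR with the prior ${\rm N}(0,g)$ tends to one. The EBF column is the exact threshold. The other two methods may also fail at smaller exponents. In every row, the FDR of the QBF procedure tends to $1/2$ when there are no signals.}
\end{center}
\end{table}

\section{Application: Cauchy Priors}

A procedure can be safe simply by rejecting very little. With a heavy-tailed prior, the EBF procedure is safe and also close to optimal in power.

\begin{corollary}\label{cauchy}
Let $G$ be a fixed centered Cauchy distribution. Let $s\to\infty$ with $s\le m^\sigma$ for some $\sigma<1$. Then $\sup_{\|\theta\|_0\le s}\FDR\to\alpha$. If $\theta$ has exactly $s$ signals, each with $|\theta_i|\ge\sqrt{2\log(m/s)}+b$ for a fixed real $b$, then the expected fraction of signals missed is at most $\Pb(b)+o(1)$.
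\end{corollary}

The proof is in Appendix \ref{app.cauchy}. Over the second class of vectors, \cite{Abraham2024} show that the minimax value of the FDR plus the expected fraction missed is $\Pb(b)+o(1)$. The EBF procedure is thus asymptotically within $\alpha$ of this value, without knowing $s$ or $b$.

\section{Discussion}

In the normal means model, the large-sample requirement of \cite{Wen2013} can be dropped for the EBF procedure when signals are sparse enough, and we have determined how sparse. It cannot be dropped for a general upper bound on $\pi_0$. The EBF estimate is protected because the large Bayes factors that could cause false discoveries also create the deficit that keeps the estimate small.

The results are asymptotic, and we make no numerical claim for a particular $m$. They assume independent scalar statistics and one symmetric prior shared by all tests. In this model $p$-values are of course available, so our purpose has been to understand the Bayesian rule, not to replace the Benjamini--Hochberg procedure. Gene-level and multi-tissue Bayes factors differ from gene to gene and are not covered. Finding their sparsity limits, and the limiting worst-case FDR when $s/M$ tends to a positive constant, are natural next problems.

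\newpage
\appendix

\section{Proof of Lemma \ref{safe}}\label{app.safe}

Throughout the appendices, $V(x)$ is the number of nulls with $X_i>x$, and $m_0=m-\|\theta\|_0$. The process $V(x)/p(x)$, $x\ge0$, is a nonnegative martingale with mean $m_0$. The resulting maximal inequality goes back to \cite{Daniels1945}.

\begin{proof}
{\em Step 1: the estimate is small.} Fix $\delta$ and $\eta$. By (a), $p(u)<1/4$, so $u>1$. Put $\omega=-W(0)>0$, so that $W_-\le\omega$. The function $W$ is convex, and $W(1)\le0$ because $\cosh\tau\le e^{\tau^2/2}$. Hence $W_-(x)\ge\omega(1-x)$ on $[0,1]$. Since $\E_0(1-X)_+>1/3$,
\[
  \omega/3\le\E_0(W_-;\,X\le u)=D+\E_0(W_+;\,X\le u).
\]
By (c) and the Cauchy--Schwarz inequality, $\omega^2=o(mD^2)$. Therefore $\E_0(W^2;X\le u)=o(mD^2)$.

The null terms of $T(u)$ have total mean at most $-mD/2$ and total variance $o(m^2D^2)$. By (b), the positive parts of the signal terms have total mean $o(mD)$. The inequalities of Chebyshev and Markov give $\Pr(T(u)<0)\to1$.

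Since $u\le v$, we have $S(u)\le mp(u)/\delta$, and so $\E N(u)\le2mp(u)/\delta$. By (\ref{sign}) and (a), for every $\epsilon>0$,
\[
  \limsup_m\Pr\big(\hat w\max\{1,B(v)\}>\epsilon\big)\le\frac{2\eta}{\delta\epsilon}.
\]
The left side does not depend on $\eta$, so it is zero. By (\ref{ell}), $\ell_i\ge1-o_P(1)$ uniformly over the indices with $X_i\le v$. The rejected $\ell_i$ sum to at most $\alpha R$. Hence at most $(\alpha+o_P(1))R$ rejections have $X_i\le v$.

{\em Step 2: rejections above $v$.} The remaining rejections form a set $\{i:X_i>x\}$ with $x\ge v$. Thus
\begin{equation}\label{fdpsplit}
  \FDP\le\alpha+o_P(1)+\sup_{x\ge v}\frac{V(x)}{N(x)\vee1}.
\end{equation}
By the maximal inequality and (\ref{vdef}), with probability at least $1-\sqrt\delta$,
\[
  V(x)\le\delta^{-1/2}mp(x)\le\sqrt\delta\max\{1,S(x)\}\quad\text{for all }x\ge v.
\]
On this event, any $x\ge v$ with $V(x)\ge1$ has $S(x)\ge\delta^{-1/2}$ and $V(x)\le\sqrt\delta\,S(x)$.

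Define $x_j$ by $S(x_j)=2^j\delta^{-1/2}$, for those $j\ge0$ for which a solution exists. The number of signals above $x_j$ has mean $S(x_j)$ and variance at most $S(x_j)$. Hence $\Pr(N(x_j)<S(x_j)/2)\le4\cdot2^{-j}\sqrt\delta$. Outside these events, monotonicity gives $N(x)\ge S(x)/4$ whenever $S(x)\ge\delta^{-1/2}$.

The supremum in (\ref{fdpsplit}) is therefore at most $4\sqrt\delta$ with probability at least $1-9\sqrt\delta$. As $\delta$ is arbitrary and $\FDP\le1$, the lemma follows.
\end{proof}

\section{Proof of Lemma \ref{fail}}\label{app.fail}

\begin{proof}
The martingale $V(x)/\{m_0p(x)\}$ has variance at most $1/\{m_0p(z)\}\to0$ at $x=z$. By Doob's inequality, $V(x)=(1+o_P(1))m_0p(x)$ uniformly on $[0,z]$.

The signals are identically distributed, so $\{N(x)-V(x)\}/S(x)$ is a nonnegative martingale with mean one, and its supremum is $O_P(1)$. Also $S(x)/\{mp(x)\}\le S(z)/\{mp(z)\}\to0$ for $x\le z$. It follows that $\inf_{x\le z}V(x)/N(x)\to1$ in probability.

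If $\hat wB(z)\ge1/\alpha$, every index with $X_i>z$ has $\ell_i\le\alpha$ and is rejected. The rejection set is then $\{i:X_i>x\}$ for some $x\le z$, which proves the first claim. For the second, (\ref{sign}) gives $\hat w\ge V(u)/m\ge p(u)/3$ with probability tending to one.
\end{proof}

\section{Auxiliary Lemmas}\label{app.aux}

We use the standard bounds
\begin{equation}\label{mills}
  \frac{2\phi(x)}{1+x}\le p(x)\le\min\Big\{e^{-x^2/2},\frac{2\phi(x)}x\Big\},\qquad x\ge0.
\end{equation}
The first says that the hazard rate of $X$ is at most $1+x$, so
\begin{equation}\label{hazard}
  p(u)/p(v)\le e^{(1+v)(v-u)},\qquad 0\le u\le v.
\end{equation}
By (\ref{vdef}), if $\|\theta\|_0\le s$ with $1\le s\le m^{\sigma+o(1)}$ and $\sigma<1$, then
\begin{equation}\label{vfacts}
  \delta\le mp(v)\le s,\quad Q(v)\le1/\delta,\quad v^2\le2\log(m/\delta),\quad v\asymp\sqrt{\log m}.
\end{equation}

Call $F$ a {\em mixture of mass $\lambda$} if $F(x)=\int\cosh(\tau x)e^{-\tau^2/2}\nu(d\tau)$ for a measure $\nu$ of total mass $\lambda$. Such an $F$ is nondecreasing and log-convex on $[0,\infty)$, with $\E_0F=\lambda$ and $F(x)\le\lambda e^{x^2/2}$. The function $B$ has mass one, and $Q$ has mass $\|\theta\|_0/m$. In particular, for every prior,
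\begin{equation}\label{Bp}
  B(x)\,p(x)\le1/x.
\end{equation}

The first lemma bounds the decay of a mixture of small mass below $v$. The second bounds the growth of $B\phi$ below $u$, and the third compares the two rates.

\begin{lemma}\label{odds}
Let $0<\sigma<1$ and $\mu=1-\sqrt\sigma$. Let $v\to\infty$ with $v^2\le2\log m+O(1)$. Let $F$ be a mixture of mass $\lambda\le m^{\sigma-1+o(1)}$ with $F(v)=O(1)$. Then
\begin{equation}\label{odds1}
  \lambda e^{\mu^2v^2/2}\le\exp\{-(\mu-o(1))\,v(v-\mu v)\},
\end{equation}
and, uniformly for $0\le y\le v$,
\begin{equation}\label{odds2}
  F(y)\le O(1)\exp\{-(\mu-o(1))\,v(v-\max\{y,\mu v\})\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $\lambda\le\exp\{-(1-\sigma-o(1))v^2/2\}$ and $1-\sigma-\mu^2=2\mu(1-\mu)$, which gives (\ref{odds1}). The left side of (\ref{odds1}) bounds $F(\mu v)$. Monotonicity on $[0,\mu v]$ and log-convexity on $[\mu v,v]$ then give (\ref{odds2}).
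\end{proof}

\begin{lemma}\label{dens}
Let $0\le u\le v$ with $B(u)\ge2$ and $p(u)B(v)\ge\eta>0$. Put $a=\min\{u,\sqrt{v^2-u^2}\}$. For $0\le y\le u$,
\[
  B(y)\phi(y)\le(2+1/\eta)(1+v)\,D\,\exp\Big\{\frac{a^2-(a-u+y)_+^2}2\Big\}.
\]
\end{lemma}

\begin{proof}
Write $r=u-|\tau|$. Since $W\ge B/2$ on $[u,\infty)$, (\ref{bf}) and (\ref{mills}) give two lower bounds for $D$:
\begin{align*}
  D&\ge\frac12\int\Pb(r)\,G(d\tau)\ge\frac1{2(1+v)}\int\phi(r_+)\,G(d\tau),\\
  D&\ge\frac12B(v)p(v)\ge\frac{\eta\,p(v)}{2p(u)}\ge\frac{\eta}{1+v}\,\phi\big(\sqrt{v^2-u^2}\big).
\end{align*}
Let $k=\min\{r_+,\sqrt{v^2-u^2}\}$, so that $0\le k\le a$. Together the two bounds give
\[
  \int\phi(k)\,G(d\tau)\le(2+1/\eta)(1+v)D.
\]
With $h=u-y$, we have $B(y)\phi(y)\le\int\phi(y-|\tau|)\,G(d\tau)=\int\phi(r-h)\,G(d\tau)$. Since $|r-h|\ge(k-h)_+$,
\[
  \phi(r-h)\le\phi(k)\exp\big\{[k^2-(k-h)_+^2]/2\big\}.
\]
The exponent is nondecreasing in $k\ge0$, so we may replace $k$ by $a$ in it and integrate.
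\end{proof}

\begin{lemma}\label{ineq}
Let $\mu_0=1-1/\sqrt2$. There is a constant $c_0>0$ such that, whenever $0\le u/2\le y\le u\le v$ and $a=\min\{u,\sqrt{v^2-u^2}\}$,
\[
  \frac{a^2-(a-u+y)_+^2}2\le(\mu_0-c_0)\,v(v-\max\{y,\mu_0v\}).
\]
\end{lemma}

\begin{proof}
By homogeneity take $v=1$. Put $h=u-y$ and $f=a^2-(a-h)_+^2$. Since $0\le f\le2ah\le2a(1-y)$, the ratio $f/(1-\max\{y,\mu_0\})$ extends continuously by zero to $(u,y)=(1,1)$. By compactness, it suffices to prove that
\begin{equation}\label{strict}
  f<2\mu_0(1-\max\{y,\mu_0\})
\end{equation}
at every other point. This is clear if $u=1$, where $f=0$.

Suppose that $u\le1/\sqrt2$. Then $a=u$ and $f=u^2-y^2$. If $y\le\mu_0$, then $f\le3\mu_0^2<2\mu_0(1-\mu_0)$. If $y>\mu_0$, then
\[
  f\le\tfrac12-y^2=2\mu_0(1-y)-(y-\mu_0)^2<2\mu_0(1-y).
\]

Suppose that $1/\sqrt2<u<1$. Then $y\ge u/2>\mu_0$, and we can write $u=\cos\vartheta$ and $a=\sin\vartheta$ with $0<\vartheta<\pi/4$. Maximizing over $h\ge0$ gives $f-2\mu_0h\le(a-\mu_0)_+^2$. The function
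\[
  a-\mu_0-\sqrt{2\mu_0(1-u)}=\sin\vartheta-\mu_0-2\sqrt{\mu_0}\,\sin(\vartheta/2)
\]
vanishes at $\pi/4$, and its derivative on $[0,\pi/4]$ is at least $1/\sqrt2-\sqrt{\mu_0}>0$. It is therefore negative for $\vartheta<\pi/4$. Hence $(a-\mu_0)_+^2<2\mu_0(1-u)$ and $f<2\mu_0(h+1-u)$, which is (\ref{strict}).
\end{proof}

\section{Proof of Proposition \ref{main}}\label{app.main}

\begin{proof}[Proof of part 1]
Take any sequence $(G,\theta)$ with $\|\theta\|_0\le s=o(M)$, and fix $\delta$ and $\eta$. We verify the conditions of Lemma \ref{safe}. Constants $C,c>0$ depend only on $\delta$ and $\eta$, and $m$ is large. Put
\[
  \Gamma=\frac mM=m^{1/2}(\log m)^{-1/4},\qquad p(u)=\frac{\eta}{\max\{B(v),\Gamma\}},
\]
where the second equation defines $u$. Condition (a) holds. By (\ref{vfacts}) and (\ref{Bp}), $p(v)\max\{B(v),\Gamma\}\le\max\{1/v,s/M\}\to0$. Thus $p(u)/p(v)\to\infty$, and (\ref{hazard}) gives
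\begin{equation}\label{gap}
  u<v,\qquad v(v-u)\to\infty.
\end{equation}

{\em Step 1: small values of $W$.} Any set on which $W\le C\Gamma D$ contributes at most $C\Gamma Ds/m=o(D)$ to (b), and at most $C^2\Gamma^2D^2=o(mD^2)$ to (c). We are therefore done if $W(u)\le C\Gamma D$. This holds if $W(u)\le0$. It also holds if $B(v)\le\Gamma$, because $D\ge W(u)p(u)$. From now on assume that $W(u)>0$ and $B(v)>\Gamma$, so that $p(u)B(v)=\eta$.

{\em Step 2: the deficit.} We claim that
\begin{equation}\label{deficit}
  \min\{\sqrt{W(u)},\,m^{1/3}\}\le C\,\Gamma D.
\end{equation}
If $v-u\le1$, then by (\ref{hazard}),
\[
  D\ge W(v)p(v)\ge\frac{\eta\,p(v)}{2p(u)}\ge\frac\eta2e^{-1-v}=m^{-o(1)},
\]
so $\Gamma D\ge m^{1/3}$.

If $v-u>1$, we use the inequality $\Pb(r-1)\ge\phi(r)$. It holds for $r\le1$ because its left side is at least $1/2$, and for $r>1$ by integrating $\phi$ over $[r-1,r]$. With (\ref{bf}) it gives
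\[
  D\ge\E_0(W;\,X>v-1)\ge2B(v)\phi(v)-p(v-1)\ge B(v)\phi(v).
\]
The last step uses $p(v-1)\le\sqrt{2\pi}\,e^v\phi(v)$ and $B(v)>\Gamma$. Multiplying by $D\ge W(u)p(u)$ yields
\[
  D^2\ge\eta\,W(u)\phi(v)\ge\frac{\eta\,vp(v)}2\,W(u)\ge\frac{\eta\delta\,v}{2m}\,W(u).
\]
Since $v/m\asymp\Gamma^{-2}$, this proves (\ref{deficit}).

If $W(u)\le1$, then (\ref{deficit}) gives $W(u)\le\sqrt{W(u)}\le C\Gamma D$, and Step 1 applies. Assume from now on that $W(u)>1$. Then (\ref{deficit}) gives $\Gamma D\ge c$.

{\em Step 3: the interval $[0,u/2]$.} Log-convexity and $B(0)\le1$ give
\[
  W(u/2)\le\sqrt{B(u)}-1\le\sqrt{W(u)}.
\]
Also $W(u/2)\le e^{v^2/8}\le m^{1/3}$. By (\ref{deficit}), $W\le C\Gamma D$ on $[0,u/2]$, and Step 1 disposes of this interval.

{\em Step 4: the interval $(u/2,u]$.} Let $F$ be either $Q$ or $B/(mD)$. Both are mixtures of mass at most $m^{-1/2+o(1)}$, the second because $\Gamma D\ge c$. Both satisfy $F(v)\le2/\delta$, the second because $mD\ge mp(v)B(v)/2$.

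Apply Lemma \ref{odds} with $\sigma=1/2$, for which $\mu=\mu_0$, together with Lemmas \ref{dens} and \ref{ineq}. Since $v-\max\{y,\mu_0v\}\ge(1-\mu_0)(v-y)$, we obtain
\[
  B(y)\phi(y)F(y)\le C\,vD\,e^{-cv(v-y)},\qquad u/2\le y\le u.
\]
Integrating and using (\ref{gap}),
\begin{equation}\label{integrate}
  \E_0(BF;\,u/2<X\le u)\le CD\,e^{-cv(v-u)}=o(D).
\end{equation}
As $W_+\le B$, the choice $F=Q$ completes (b), and $F=B/(mD)$ completes (c). Lemma \ref{safe} gives $\E(\FDP-\alpha)_+\to0$. The sequence $(G,\theta)$ was arbitrary, so the convergence is uniform.

{\em Step 5: the level is attained.} Fix $m$ and any $G$, and let $s$ entries of $\theta$ tend to infinity, the others being zero. With probability tending to one the signals have the largest Bayes factors and $K\ge1$, so their $\ell_i$ tend to zero in probability. Let $j=\lceil\alpha s/(1-\alpha)\rceil-1$. Since $j/(s+j)<\alpha$ and all $\ell_i\le1$, we have $R\ge s+j$ with probability tending to one. Hence $\sup_{\|\theta\|_0\le s}\FDR\ge j/(s+j)$, which tends to $\alpha$ if $s\to\infty$ with $s=o(m)$.
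\end{proof}

\begin{proof}[Proof of part 2]
Put $L=\sqrt{\log m}$, so that $M^2=mL$. Choose $A=A_m\to\infty$ with $A\le\log m$ and $s':=\lceil A^3M\rceil\le s$. Define $z$, $u$ and $\epsilon$ by
\[
  mp(z)=A,\qquad mp(u)=M,\qquad \epsilon=A^2M/m.
\]
Then $z\sim\sqrt2L$, $u\sim L$ and $\epsilon\to0$. Let $G$ be the symmetric prior with $|\tau|=1/L$ with probability $1-\epsilon$ and $|\tau|=z$ with probability $\epsilon$. Let $\theta$ have $s'$ entries equal to $L/4$ and the others zero. We check the conditions of Lemma \ref{fail}.

First,
\[
  S(z)\le s'p(z-L/4)=m^{1/2-(\sqrt2-1/4)^2/2+o(1)}\to0.
\]
Next, (\ref{mills}) gives $B(z)\ge\epsilon e^{z^2/2}/2\ge c\,\epsilon m/(AL)$, and so $p(u)B(z)\ge cA\to\infty$.

It remains to find the sign of $T(u)$. By (\ref{hazard}),
\[
  mD\le m\{\epsilon+p(u-1/L)\}=O(A^2M).
\]
On $[0,u]$ we have $B\le\cosh(u/L)+\epsilon e^{u^2/2}=O(A^2)$, since $e^{u^2/2}\le1/p(u)$. The null terms of $T(u)$ therefore sum to $O_P(A^2M)$.

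For the signal terms, $B(x)\ge(1-o(1))\cosh(x/L)$ uniformly in $x$. Each signal term is thus at least $-o(1)$. All but $o_P(s')$ signals have $L/5\le X_i\le u$, and each of these contributes at least $\cosh(1/5)-1-o(1)$. The signal terms sum to at least $cA^3M$ with probability tending to one. Hence $\Pr(T(u)>0)\to1$, and Lemma \ref{fail} applies.
\end{proof}

\section{Proof of Proposition \ref{fixed}}\label{app.fixed}

\begin{proof}[Proof of part 1]
Step 5 above gives the lower bound $\alpha$, so it suffices to verify the conditions of Lemma \ref{safe} along any sequence with $\|\theta\|_0\le m^\sigma$. Uniformly for $0\le y\le v$, we have $\log B(y)=\rho y^2/2+o(v^2)$.

Suppose first that $\rho=0$. Take $p(u)=m^{-\gamma}$ with $\gamma=(1-\sigma)/3$. Then $u\le v$ by (\ref{vfacts}), and (a) holds because $B(v)=m^{o(1)}$. On $[0,u]$ we have $W_+\le D/p(u)=m^\gamma D$, which gives (b) and (c).

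Now suppose that $\rho>0$. Put $\mu=1-\sqrt\sigma$ and $\mu^*=q^2(1-q)$, so that $\mu>\mu^*$. Increasing $\sigma$ toward $\sigma^*$ if necessary, we may assume that $\sigma>1/4$ and $\mu<\sqrt\rho$. Take $p(u)=\eta/B(v)$. Then (a) holds, (\ref{gap}) follows from (\ref{Bp}) as before, and $u=(\sqrt\rho+o(1))v$. Moreover $B(u)\to\infty$ and
\begin{equation}\label{Dlow}
  D\ge W(u)p(u)=\exp\{-(q^2\rho+o(1))v^2/2\}\ge m^{-1/4-o(1)}.
\end{equation}
We claim that, uniformly for $0\le y\le u$,
\begin{equation}\label{dens2}
  B(y)\phi(y)\le C\,vD\exp\{(\mu^*+o(1))\,v(v-y)\}.
\end{equation}
If $\rho=1$, this follows from Lemma \ref{dens}, whose exponent is at most $a(v-y)$ with $a=o(v)$. If $\rho<1$, then (\ref{Dlow}) gives
\[
  B(y)\phi(y)\le D\exp\{q^2(\rho v^2-y^2)/2+o(v^2)\}.
\]
Here $\rho v^2-y^2=2(1-q)v(v-y)-\{y-(1-q)v\}^2$. The error $o(v^2)$ can be absorbed because $v-y\ge v-u\asymp v$. This proves (\ref{dens2}).

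Again let $F$ be $Q$ or $B/(mD)$. Its mass $\lambda$ is at most $m^{\sigma-1}$, by (\ref{Dlow}) in the second case, and $F(v)\le2/\delta$. On $(\mu v,u]$, multiply (\ref{odds2}) by (\ref{dens2}) and integrate as in (\ref{integrate}). Since $\mu>\mu^*$, this gives $\E_0(BF;\,\mu v<X\le u)=o(D)$. On $[0,\mu v]$,
\[
  \E_0(BF;\,X\le\mu v)\le\lambda B(\mu v)=\sqrt{2\pi}\,B(\mu v)\phi(\mu v)\cdot\lambda e^{\mu^2v^2/2}=o(D)
\]
by (\ref{odds1}) and (\ref{dens2}). Conditions (b) and (c) follow.
\end{proof}

\begin{proof}[Proof of part 2]
Here $0<\rho<1$. We first make a calculation that is also used in Appendix \ref{app.others}. Let $t=\sqrt{2\log m}$, take $0<\mu<q^2$, and put $y=\mu/q^2\in(\mu,1)$. Let $\theta$ have $s'=\lfloor m^{(1-\mu)^2}\rfloor$ entries equal to $\mu t$ and the others zero. For small fixed $\gamma>0$, the point $z=(1-\gamma)t$ satisfies
\[
  mp(z)\to\infty,\qquad S(z)/\{mp(z)\}=m^{-2\mu\gamma+o(1)}\to0.
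\]
Let $u=\bar ut$, where $\bar u$ is fixed, $y<\bar u<1-\gamma$ and $q^2\bar u^2\le1/2$.

The number of signals with $yt<X_i\le u$ is binomial with mean $m^{(1-\mu)^2-(y-\mu)^2+o(1)}\to\infty$. Each has $W(X_i)\ge m^{\rho y^2+o(1)}$. With probability tending to one, they contribute at least $m^{\xi+o(1)}$ to $T(u)$, where
\begin{equation}\label{xi}
  \xi=(1-\mu)^2-(y-\mu)^2+\rho y^2=\rho+q^2(1-y)^2.
\end{equation}
The other signals contribute at least $-s'$. This is negligible, because $\xi-(1-\mu)^2=\rho q^2y^2>0$. For the nulls,
\begin{equation}\label{nullmom}
  D=m^{-q^2\bar u^2+o(1)},\qquad \E_0(W^2;\,X\le u)\le m^{(2\rho-1)_+\bar u^2+o(1)}.
\end{equation}
The conditions on $\bar u$ imply that $\{1+(2\rho-1)_+\bar u^2\}/2\le1-q^2\bar u^2$. The null terms therefore sum to $O_P(m^{1-q^2\bar u^2+o(1)})$. We conclude that $\Pr(T(u)>0)\to1$ whenever
\begin{equation}\label{win}
  \xi>1-q^2\bar u^2.
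\end{equation}

Since $\sigma>\sigma^*$, we can choose $0<\mu<q^2(1-q)$ with $(1-\mu)^2<\sigma$. Then $y<1-q<\sqrt\rho$, and (\ref{xi}) gives $\xi>\rho+q^4=1-q^2\rho$. Take $\bar u=(1-2\gamma)\sqrt\rho$. For small $\gamma$, this satisfies the conditions on $\bar u$ and (\ref{win}). Finally,
\[
  p(u)B(z)=m^{\rho\{(1-\gamma)^2-(1-2\gamma)^2\}+o(1)}\to\infty,
\]
and Lemma \ref{fail} applies.
\end{proof}

\section{Proof of Proposition \ref{others}}\label{app.others}

\begin{proof}
Let $t=\sqrt{2\log m}$ and $z=(1-\gamma)t$, with $\gamma>0$ small and fixed.

For part 1, let $\theta$ have $\lfloor m^\sigma\rfloor$ entries equal to one and the others zero. Then $S(z)/\{mp(z)\}=m^{\sigma-1+o(1)}\to0$, while $\hat wB(z)=m^{\sigma-1+\rho(1-\gamma)^2+o(1)}\to\infty$. Lemma \ref{fail} applies.

For part 2, $J$ is binomial with parameters $m$ and $1/2$. The events $\{\hat w=0\}$ and $\{\hat w\ge m^{-1/2-\gamma}\}$ each have probability tending to $1/2$. There is no rejection on the first. Since $\max_i\BF_i=m^{\rho+o_P(1)}$ and $\rho>1/2+\gamma$, there is a rejection on the second, outside an event of vanishing probability. At $\theta=0$ the FDR equals the probability of a rejection.

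For part 3, choose $0<\mu<q^2$ with $(1-\mu)^2<\sigma$, which is possible because $\sigma>\rho^2$. Use the corresponding $\theta$ from Appendix \ref{app.fixed}, now with $\bar u=1-2\gamma$. The conditions on $\bar u$ hold because $q^2\le1/2$. Condition (\ref{win}) holds for small $\gamma$ because $\xi>\rho$.

Put $w=1/B(u)$, which is at most $1/2$ for large $m$. The derivative of the log-likelihood at $w$ is $\sum_i\psi(X_i)$, where $\psi=W/(1+wW)$. We have $\psi\ge-2$ everywhere and $\psi\ge W/2$ on $(yt,u]$. As before, the signals contribute at least $m^{\xi+o(1)}$ with probability tending to one.

For the nulls, use $\psi=W-wW\psi$ and $|\psi|\le\min\{2|W|,1/w\}$. By (\ref{nullmom}) and $\rho\ge1/2$,
\begin{align*}
  |\E_0\psi|&\le2w\,\E_0(W^2;\,X\le u)+D\le m^{-q^2\bar u^2+o(1)},\\
  \E_0\psi^2&\le4\,\E_0(W^2;\,X\le u)+p(u)/w^2\le m^{(2\rho-1)\bar u^2+o(1)}.
\end{align*}
The nulls thus contribute $O_P(m^{1-q^2\bar u^2+o(1)})$, and the derivative is positive with probability tending to one. The log-likelihood is concave, so on that event $\hat w\ge w$. Since $B(z)/B(u)\to\infty$, Lemma \ref{fail} applies.
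\end{proof}

\section{Proof of Corollary \ref{cauchy}}\label{app.cauchy}

\begin{proof}
For a Cauchy prior, $B(x)\phi(x)\ge\phi(1)\,G([x-1,x+1])\ge c/(1+x^2)$. The index is therefore one. The FDR statement follows from Proposition \ref{fixed} and Step 5 of Appendix \ref{app.main}.

Fix $\epsilon>0$ and put $z=\sqrt{2\log(m/s)}+\epsilon$. The same lower bound on $B$ gives $sB(z)/m\to\infty$. The untrimmed Bayes factors sum to less than $m$, so at most $m/B(z)=o(s)$ indices with $X_i>z$ are untrimmed.

Each signal exceeds $z$ with probability at least $\Pb(\epsilon-b)>0$. Hence $K\ge N(z)-o(s)\ge cs$ with probability tending to one, and $\hat wB(z)\to\infty$ in probability. With probability tending to one, every index with $X_i>z$ is then rejected. The expected fraction of signals missed is at most $\Pb(b-\epsilon)+o(1)$, and $\epsilon$ is arbitrary.
\end{proof}

\newpage
\end{document}
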